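\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf 1}

\title{Short Proofs of Power and Delay Guarantees for Reference-Null Calibrated Conformal Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibrating an e-process against simulated null trajectories can lower its rejection boundary below $1/\alpha$. Ding, Wei, Zhu and Dai quantified the resulting gains in power and detection delay for conformal martingales with Krichevsky--Trofimov betting. We give a simpler proof of this efficiency guarantee. A midpoint-rule identity for the wealth replaces the Stirling expansions. A pointwise comparison of conformal $p$-values with independent uniform variables replaces the Dvoretzky--Kiefer--Wolfowitz inequality and the martingale step of the delay analysis. The restarted and unrestarted processes are handled together, and the only concentration result used is the bounded-differences inequality. All five of the original power and delay theorems follow under their original hypotheses, four of them with better constants.
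\end{abstract}

\noindent\textbf{Keywords:} e-processes; conformal martingales; reference-null calibration; Krichevsky--Trofimov betting; detection delay.

\section{Introduction}

A sequential test inspects its data many times and must control the chance that any inspection raises a false alarm. E-processes provide this control through Ville's inequality: under the null, an e-process reaches $1/\alpha$ with probability at most $\alpha$ \citep{ramdas2023}. Conformal martingales apply the idea to distribution shift by betting on the sequential ranks of the observations \citep{vovk2003,vovk2005}.

For a particular process and a finite horizon, the boundary $1/\alpha$ may be needlessly high. \citet{ding2026}, cited below as DWZD, replace it by an order statistic of simulated null maxima. The validity of that rule is an instance of the classical Monte Carlo test \citep{dwass1957}. The substantial part of their theory is the efficiency guarantee, which bounds the power and the delay gain of conformal martingales with Krichevsky--Trofimov (KT) histogram betting. DWZD do not label a single theorem as the main one. We take this guarantee, their Theorems 4.1, 4.4, 4.5, 4.9 and 4.11, as the main result, and we also prove their calibration theorems.

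Related questions have received much recent attention. \citet{delapena2026} lower the boundary of a conformal test by means of an exact form of Ville's inequality. \citet{bhattacharyya2026} analyze post-change conformal $p$-values and construct restart mixtures with asymptotically optimal delay. \citet{saha2026} apply bounded differences to sums of functions of conformal $p$-values. These works concern other statements, and the only earlier argument we know for the five theorems is that of DWZD. Our comparisons refer to that argument as laid out in their Section~4.

We keep three ideas of DWZD: the Mann--Whitney statistic for the oracle process, the average $p$-value for the KT power bounds, and the splitting of future growth into new evidence, contraction and regret. The simplification lies in the estimates that carry these ideas, and it has three parts.

\begin{enumerate}
\item \emph{One identity controls the KT regret.} DWZD use Stirling bounds for power, a finite-sample Stirling expansion for the unrestarted delay, and cellwise Stirling corrections for the restarted delay. We obtain all three from the error of the midpoint rule for the logarithm (Lemma~\ref{lem:kt}).

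\item \emph{Independent Bernoulli sums control the future $p$-values.} DWZD combine a time-uniform Dvoretzky--Kiefer--Wolfowitz (DKW) bound with a martingale-difference argument. A rank evaluates an empirical distribution function at just one independent point, so Hoeffding's inequality suffices and gives the same constants (Lemma~\ref{lem:future}).

\item \emph{Three arguments give five theorems.} The oracle bound is one application of H\"older's inequality, with no separating event to construct. Power and delay are each proved once, for arbitrary restart weights.
\end{enumerate}

Section~\ref{sec:cal} treats calibration, and Section~\ref{sec:kt} derives the wealth identity. Section~\ref{sec:main} proves the power and delay guarantees. Section~\ref{sec:end} discusses their scope.

Throughout, we use the bounded-differences inequality \citep{mcdiarmid1989}; see also \citet[Theorem~6.2 and its proof]{boucheron2013}. Let $Z$ be a function of finitely many independent variables. Suppose that changing the $i$th variable changes $Z$ by at most $c_i$, and that $\sum_i c_i^2\le v$. Then, for real $z$, $x\ge0$ and either choice of sign,
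\begin{equation}\label{eq:bd}
\EE e^{z(Z-\EE Z)}\le e^{z^2v/8},
\qquad
\PP\{\pm(Z-\EE Z)\ge x\}\le e^{-2x^2/v}.
\end{equation}
For a sum of $v$ independent Bernoulli variables, this is the inequality of \citet{hoeffding1963}. We write $x_+=\max\{x,0\}$, $0\log0=0$ and $\inf\varnothing=\infty$.

\section{Validity and Boundary Reduction under Reference-Null Calibration}
\label{sec:cal}

The arguments in this section are classical, and we claim no simplification of them.

Let $(M_t)_{0\le t\le T}$ be an e-process under $P_0$, let $g_0,\dots,g_T>0$ be fixed, and put $R=\max_tM_t/g_t$. Compute $R$ on the test trajectory and on $B$ reference trajectories. For $\alpha\in(0,1)$, set $k=\lceil(1-\alpha)(B+1)\rceil$. Let $\widehat q$ be the $k$th smallest reference value, with $\widehat q=\infty$ if $k=B+1$. The test rejects if $M_t>\widehat qg_t$ for some $t\le T$.

\begin{theorem}[Finite-sample validity]\label{thm:valid}
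If the $B+1$ values of $R$ are exchangeable, the rejection probability is at most $\alpha$. If they are also almost surely distinct, it is at least $\alpha-1/(B+1)$.
\end{theorem}

\begin{proof}
The test rejects exactly when its value strictly exceeds at least $k$ of the others. The $k$ smallest of the $B+1$ values cannot do this, and in the absence of ties all the rest do. By exchangeability, the rejection probability is at most $1-k/(B+1)$, with equality if there are no ties.
\end{proof}

\begin{theorem}[Reduction of the boundary]\label{thm:red}
Let the reference trajectories be i.i.d.\ under $P_0$. For $\eta>0$, put $s=\inf\{x>0:P_0(\max_tM_t\ge x)\le\alpha-\eta\}$. Then
\[
\PP\left\{\max_t\widehat qg_t\le\frac{\max_tg_t}{\min_tg_t}\,s\right\}
\ge1-\exp\left[-2B\left(\eta-\frac{1-\alpha}B\right)_+^2\right].
\]
\end{theorem}

\begin{proof}
We may assume $s<\infty$. The number of reference trajectories with $\max_tM_t\le s$ is binomial with mean at least $B(1-\alpha+\eta)$. If $\widehat q>s/\min_tg_t$, this number is at most $k-1<(1-\alpha)(B+1)$. Now apply \eqref{eq:bd}.
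\end{proof}

\begin{remark}
Theorem~\ref{thm:valid} holds for any statistic $R$, so it covers Theorems 2.1 and 2.2 of DWZD. Theorem~\ref{thm:red} is their Theorem 2.4. Ties force two small corrections. The lower bound needs distinct values and not merely a continuous marginal law, since all $B+1$ values could coincide. The event in Theorem~\ref{thm:red} must use a weak inequality, as $M_t\equiv g_t\equiv1$ shows.
\end{remark}

\section{Conformal Martingales and the KT Wealth Identity}
\label{sec:kt}

\subsection{KT betting and restart aggregation}

Let $X_1,X_2,\dots$ be independent scores with continuous distribution function $F_0$ up to time $\tau\ge1$ and continuous distribution function $F_1$ afterwards. Let $U_1,U_2,\dots$ be i.i.d.\ uniform on $(0,1)$ and independent of the scores. The conformal $p$-values and the separation parameters are
\[
p_t=\frac1t\Big(\sum_{i<t}\one\{X_i>X_t\}+U_t\Big),
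\qquad
\theta=\PP(X_1>X_{\tau+1}),
\qquad
\Delta=\big|\theta-\tfrac12\big|.
\]
When $F_1=F_0$, the $p_t$ are i.i.d.\ uniform \citep{vovk2003}.

Divide $[0,1]$ into $J\ge2$ intervals of equal length, called bins. A block of $n$ numbers in $[0,1]$ has bin counts $N_1,\dots,N_J$ and histogram $q=(N_j/n)_j$. Write $u=(1/J,\dots,1/J)$, $\KL(q)=\sum_jq_j\log(Jq_j)$ and $\TV(q,q')=\frac12\|q-q'\|_1$.

Suppose that the $i$th entry of the block lies in a bin holding $k$ earlier entries. The rule of \citet{kt1981} then multiplies the wealth by $J(k+1/2)/(i-1+J/2)$. Grouping the factors by bin, the wealth of the block is
\begin{equation}\label{eq:W}
W=J^n\,\frac{\prod_j\prod_{0\le k<N_j}(k+1/2)}{\prod_{0\le k<n}(k+J/2)}.
\end{equation}
Let $M_t^{(s)}$ be the wealth of $p_{s+1},\dots,p_t$, which is $1$ for $t\le s$. For fixed weights $\pi_s\ge0$ with sum one, the restart mixture is
\[
M_t=\sum_{s\ge0}\pi_sM_t^{(s)}.
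\]
The unrestarted process is the case $\pi_0=1$.

\subsection{A midpoint identity for the wealth}

Each $\log(k+1/2)$ arising from \eqref{eq:W} is a midpoint approximation to an integral. Denote the error by
\[
\omega_k=\log(k+\tfrac12)-\int_k^{k+1}\log x\,dx,\qquad k\ge0,
\]
and define
\[
\Omega(n)=\sum_{k<n}\omega_k,\qquad
\psi(n)=\sum_{k\ge n}\omega_k,\qquad
\rho_n=\sum_{k<n}\log\frac{k+J/2}{k+1/2},\qquad
A_n=\Omega(n)+\rho_n.
\]

\begin{lemma}[Midpoint identity]\label{lem:kt}
The sequence $\omega_k$ is positive and decreasing, and $\psi(n)\le1/(8n)$ for $n\ge1$. Every block satisfies
\begin{equation}\label{eq:id}
\log W=n\KL(q)+\sum_j\Omega(N_j)-A_n\ \ge\ n\KL(q)-\rho_n,
\end{equation}
with equality if it occupies a single bin. For the empty block, $n\KL(q)$ is read as $0$.
\end{lemma}

\begin{proof}
Pairing the points $k+\frac12\pm x$ gives
\[
\omega_k=-\int_0^{1/2}\log\Big(1-\frac{x^2}{(k+1/2)^2}\Big)\,dx,
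\]
which is positive and decreasing in $k$. For $k\ge1$, the integrand is at most its value at $x=1/2$. Hence $\omega_k\le\frac12\log\big(1+\frac1{4k(k+1)}\big)\le\frac1{8k(k+1)}$, and the bound on $\psi$ follows by telescoping.

By definition,
\begin{equation}\label{eq:sums}
\sum_{k<n}\log(k+\tfrac12)=n\log n-n+\Omega(n),
\qquad
\sum_{k<n}\log(k+\tfrac J2)=n\log n-n+A_n.
\end{equation}
Substituting into \eqref{eq:W} gives the identity. Since $\omega_k$ decreases, $\sum_j\Omega(N_j)\ge\Omega(n)$, with equality for a single bin.
\end{proof}

\begin{remark}\label{rem:CJ}
The power bounds of DWZD contain an unspecified constant $C_J$ such that $n\KL(q)-\log W\le\frac{J-1}2\log(n+1)+C_J$ for every block. By the equality case, every such constant satisfies $\rho_n\le\frac{J-1}2\log(n+1)+C_J$. One may take $C_J=\log J$, because for $n\ge1$
\[
\rho_n\le\log J+\frac{J-1}2\sum_{k=1}^{n-1}\frac1{k+1/2}\le\log J+\frac{J-1}2\log n.
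\]
The worst-case value $\rho_n$ is well known in universal coding \citep[Appendix~I]{boucheron2009}, and \citet{willems1995} bound the binary KT regret by a related monotonicity argument. The benefit of the form \eqref{eq:id} is that it also controls the increments needed for delay.
\end{remark}

\section{Power and Detection-Delay Guarantees}
\label{sec:main}

Fix a deterministic boundary $B_t>0$. A calibrated boundary is covered by conditioning on the independent reference sample.

\subsection{Power of the oracle likelihood-ratio process}

Let $P_t$ be the law of $(p_1,\dots,p_t)$ and $Q_t$ the uniform law on $[0,1]^t$. The randomizers ensure that $P_t\ll Q_t$. The oracle process is $M_t^\star=dP_t/dQ_t$, and its detection time is $D^\star=\inf\{t\ge1:M_t^\star>B_t\}$.

\begin{theorem}[Oracle power]\label{thm:oracle}
Let $n\ge1$, $T=\tau+n$ and $r=\tau n/T$. For every $\lambda\in(0,1)$,
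\[
\PP(D^\star>T)\le B_T^\lambda\exp\{-2\lambda(1-\lambda)\Delta^2r\}.
\]
\end{theorem}

\begin{proof}
Let $Z=(\tau n)^{-1}\sum_{i\le\tau<t\le T}\one\{X_i>X_t\}$. The integer $\lfloor tp_t\rfloor$ locates $X_t$ among its predecessors, so $Z$ is almost surely a fixed function of $p_1,\dots,p_T$. Its mean is $\theta$ under $P_T$. Under $Q_T$, which is the case $F_1=F_0$, its mean is $1/2$. As a function of the scores, it satisfies \eqref{eq:bd} in both cases with $v=1/\tau+1/n=1/r$.

For $f\ge0$ we have $\EE_{P_T}[f/M_T^\star]\le\EE_{Q_T}f$. The inequalities of Markov and H\"older therefore give, for real $z$,
\begin{align*}
B_T^{-\lambda}\,\PP(M_T^\star\le B_T)
&\le\EE_{P_T}\Big[\big(e^{(1-\lambda)zZ}/M_T^\star\big)^\lambda\big(e^{-\lambda zZ}\big)^{1-\lambda}\Big]\\
&\le\big(\EE_{Q_T}e^{(1-\lambda)zZ}\big)^\lambda\big(\EE_{P_T}e^{-\lambda zZ}\big)^{1-\lambda}\\
&\le\exp\Big[\lambda(1-\lambda)\Big\{\frac{z^2}{8r}-z\big(\theta-\tfrac12\big)\Big\}\Big].
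\end{align*}
Take $z=4r(\theta-\frac12)$.
\end{proof}

\begin{remark}
Theorem 4.1 of DWZD is this bound multiplied by $2$, with $2\lambda(1-\lambda)$ divided by $(\sqrt\lambda+\sqrt{1-\lambda})^2>1$. At $\lambda=1/2$, their rate $\Delta^2r/4$ thus improves to $\Delta^2r/2$. The H\"older step is one direction of the variational formula for R\'enyi divergence of \citet{atar2015}.
\end{remark}

\subsection{Power of KT processes with and without restarts}

Let $D=\inf\{t\ge1:M_t>B_t\}$.

\begin{theorem}[KT power]\label{thm:power}
Let $m\ge1$ and $T=\tau+m$. Choose $0\le s\le\tau$ with $\pi_s>0$, and put
\[
N=T-s,\qquad
\mu=\frac\Delta N\sum_{k=1}^m\frac\tau{\tau+k},\qquad
\Lambda=\log\frac{B_T}{\pi_s}+\rho_N.
\]
Then
\[
\PP(D>T)\le\exp\left[-\frac{2N}3\left\{\mu-\frac1{2J}-\sqrt{\frac{\Lambda_+}{6N}}\right\}_+^2\right].
\]
\end{theorem}

\begin{proof}
Let $\bar p$ and $q$ be the average and the histogram of $p_{s+1},\dots,p_T$. Let $f$ be the density with height $Jq_j$ on bin $j$, and write its mean as $\frac12+y$. This mean is within $1/(2J)$ of $\bar p$, since it results from moving each $p$-value to the center of its bin. By Jensen's inequality and the termwise bound $\sinh(x)/x\le e^{x^2/6}$,
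\[
zy-\KL(q)=\int_{\{f>0\}}f(x)\log\frac{e^{z(x-1/2)}}{f(x)}\,dx
\le\log\int_0^1e^{z(x-1/2)}\,dx\le\frac{z^2}{24}.
\]
Taking $z=12y$ gives $\KL(q)\ge6y^2$. If $D>T$, then $\pi_sM_T^{(s)}\le B_T$, so $6Ny^2\le\Lambda$ by \eqref{eq:id}. Hence $D>T$ implies
\begin{equation}\label{eq:miss}
\big|\bar p-\tfrac12\big|\le\frac1{2J}+\sqrt{\frac{\Lambda_+}{6N}}.
\end{equation}

On the other hand, $\EE p_t=\frac12$ for $t\le\tau$ and $\EE p_t=\frac12+(\theta-\frac12)\tau/t$ for $t>\tau$. Thus $|\EE\bar p-\frac12|=\mu$. Whenever the claimed bound is below $1$, \eqref{eq:miss} forces a one-sided deviation of $\bar p$ by at least the quantity in braces. It remains to show that $N\bar p$ satisfies \eqref{eq:bd} with $v=3N$.

Put $\beta_t=\one\{s<t\le T\}/t$. Changing $U_i$ changes $N\bar p$ by at most $\beta_i$. Raising $X_i$ lowers its own term by at most $(i-1)\beta_i$ and raises the later terms by at most $\sum_{t>i}\beta_t$ in total. These effects have opposite signs, so the net change is at most the larger of the two. The sum of the squared differences is therefore at most
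\[
\sum_{i\ge1}\{1+(i-1)^2\}\beta_i^2+\sum_{i\ge1}\Big(\sum_{t>i}\beta_t\Big)^2
\le N+\sum_{s<t,t'\le T}\frac{\min\{t,t'\}}{tt'}
\le N+2\sum_{s<t\le T}\frac{t-s}t\le3N.\qedhere
\]
\end{proof}

\begin{remark}
The choice $s=\tau$ gives Theorem 4.4 of DWZD, which is vacuous when $\pi_\tau=0$. The choice $s=0$, $\pi_0=1$ gives their Theorem 4.5. Their bounds have $2N/7$ in place of $2N/3$, have $2N$ in place of $6N$, and have $\frac{J-1}2\log(N+1)+C_J$ in place of $\rho_N$. Each of these substitutions can only weaken the bound, the last by Remark~\ref{rem:CJ}. Their any-horizon versions follow from $\PP(D>\tau+n)\le\PP(D>\tau+m)$ for $m\le n$.
\end{remark}

\subsection{Detection-delay gain}

Let $D_{\mathrm C}$ and $D_{\mathrm V}$ be the first times $t>\tau$ at which $M_t$ exceeds $B_t$ and $1/\alpha$, respectively. We work on the event $D_{\mathrm C}<D_{\mathrm V}$ and write $d=D_{\mathrm C}$. This is a stopping time for $\mathcal H_t=\sigma(X_i,U_i:i\le t)$. Given $\mathcal H_d$, the scores $X_{d+1},X_{d+2},\dots$ are therefore i.i.d.\ with law $F_1$. All probabilities in this subsection are conditional on $\mathcal H_d$.

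\subsubsection{Future histograms}

Fix $\eta\in(0,1)$. Let $b_d$ be the supremum distance between $F_1$ and the empirical distribution function of $X_1,\dots,X_d$. Set $\lambda_0=0$ and, for $k,i\ge1$,
\[
\lambda_k=\sqrt{\frac1{2k}\log\frac{2\pi^2k^2}{3\eta}},
\qquad
e_i=\frac{d\,b_d+(i-1)\lambda_{i-1}}{d+i-1}+\frac1{d+i}.
\]
For $r\ge0$ and $\ell\ge1$, let $q_{r,\ell}$ be the histogram of $p_{d+r+1},\dots,p_{d+r+\ell}$. Assign these windows fixed weights $\gamma_{r,\ell}\ge0$ with sum one, and put
\[
a_{r,\ell}=\frac2\ell\sum_{i=r+1}^{r+\ell}e_i+\sqrt{\frac1{2\ell}\log\frac{4J}{\eta\gamma_{r,\ell}}},
\]
which is infinite if $\gamma_{r,\ell}=0$. The next proof uses the classical device of comparing a rank with a probability transform \citep{hajek1999}.

\begin{lemma}[Comparison with independent uniforms]\label{lem:future}
With probability at least $1-\eta$, we have $\|q_{r,\ell}-u\|_\infty\le a_{r,\ell}$ for all $r$ and $\ell$.
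\end{lemma}

\begin{proof}
The variables $Y_i=1-F_1(X_{d+i})$ are i.i.d.\ uniform. We count the earlier scores exceeding $X_{d+i}$. Among the first $d$ scores, the count is within $d\,b_d$ of $dY_i$. Among the next $i-1$, it is $\operatorname{Binomial}(i-1,Y_i)$ given $X_{d+i}$. By Hoeffding's inequality, this second count is within $(i-1)\lambda_{i-1}$ of $(i-1)Y_i$ for every $i$, outside an event of probability at most $\sum_{k\ge1}3\eta/(\pi^2k^2)=\eta/2$.

The total count divided by $d+i-1$ differs from $p_{d+i}$ by at most $1/(d+i)$. Outside the exceptional event, then, $|p_{d+i}-Y_i|\le e_i$ for all $i$. For a bin $I$ with endpoints $x<x'$, this gives
\[
\one\{x+e_i<Y_i<x'-e_i\}\le\one\{p_{d+i}\in I\}\le\one\{x-e_i\le Y_i\le x'+e_i\}.
\]

Given $\mathcal H_d$ alone, the $e_i$ are constants. The left indicators are thus independent with means at least $1/J-2e_i$, and the right ones are independent with means at most $1/J+2e_i$. Average over the window $(r,\ell)$. By Hoeffding's inequality, the left average falls below its mean by more than the square root in $a_{r,\ell}$ with probability at most $\eta\gamma_{r,\ell}/(4J)$. The same holds for the upper tail of the right average. Summing over the two sides, the $J$ bins and all windows costs a further $\eta/2$.
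\end{proof}

\subsubsection{A common delay bound}

Let $\Phi(a)$ be the maximum of $\KL(q)$ over probability vectors with $\|q-u\|_\infty\le a$. At time $d$, component $s$ holds the share $w_s=\pi_sM_d^{(s)}/M_d$ of the wealth and has seen $n=(d-s)_+$ values. Let $N_j^{(s)}$ be their bin counts. Let $V_s$ be the total variation distance from their histogram to $u$, with $V_s=0$ if $n=0$.

During the next $m$ steps, this component waits for $r=(s-d)_+$ steps and then sees $\ell=(m-r)_+$ new values. Put $G_{s,m}=0$ if $\ell=0$, and otherwise
\begin{equation}\label{eq:G}
G_{s,m}=\ell\,\Phi(a_{r,\ell})-\frac{2n\ell}{n+\ell}\Big(V_s-\frac J2a_{r,\ell}\Big)_+^2-(A_{n+\ell}-A_n)+\sum_j\psi\big(N_j^{(s)}\big).
\end{equation}

\begin{theorem}[Delay gain for arbitrary restart weights]\label{thm:delay}
Let $\mathcal U_m=\log\sum_sw_se^{G_{s,m}}$. With probability at least $1-\eta$,
\[
\log M_{d+m}-\log M_d\le\mathcal U_m\qquad\text{for all }m\ge1.
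\]
On the same event $D_{\mathrm V}-D_{\mathrm C}>m^*$, where
\[
m^*=\sup\big\{k\in\mathbb N_0:\ \mathcal U_m<\log(1/\alpha)-\log M_d\text{ for all }1\le m\le k\big\}.
\]
If $m^*=\infty$, the conclusion means that $D_{\mathrm V}=\infty$.
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:future}. Consider a component with $\ell\ge1$, old histogram $q$ (take $q=u$ if $n=0$) and new histogram $q'=q_{r,\ell}$.

We use the standard strong convexity of $\KL$. At an interior point $x$ of the segment from $q$ to $q'$, its second derivative along the segment is $\sum_{j:x_j>0}(q_j'-q_j)^2/x_j$. By Cauchy--Schwarz, this is at least $\|q'-q\|_1^2=4\TV(q,q')^2$. Hence
\[
(n+\ell)\KL\Big(\frac{nq+\ell q'}{n+\ell}\Big)-n\KL(q)\le\ell\KL(q')-\frac{2n\ell}{n+\ell}\TV(q,q')^2.
\]
Here $\KL(q')\le\Phi(a_{r,\ell})$, and $\TV(q,q')\ge V_s-Ja_{r,\ell}/2$ by the triangle inequality. Moreover, $\Omega(N_j^{(s)})$ can grow by at most $\psi(N_j^{(s)})$ as the count grows. Subtracting the identity \eqref{eq:id} at time $d$ from the same identity at time $d+m$ now gives
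\[
M_{d+m}^{(s)}\le M_d^{(s)}e^{G_{s,m}}.
\]
This also holds when $\ell=0$. Multiplying by $\pi_s$ and summing proves the first claim. The second follows because $M_{d+m}<1/\alpha$ for $1\le m\le m^*$.
\end{proof}

\subsubsection{The unrestarted process and the restart mixture}

\begin{corollary}[Unrestarted process]\label{cor:un}
Take $\pi_0=1$, $\gamma_{0,m}=6/(\pi^2m^2)$, and $\gamma_{r,\ell}=0$ for $r\ge1$. Suppose that every bin contains at least $c\tau$ of $p_1,\dots,p_\tau$, where $c>0$. Then Theorem~\ref{thm:delay} holds with $\mathcal U_m$ replaced by
\[
m\Phi(a_{0,m})-\frac{2dm}{d+m}\Big(V_0-\frac J2a_{0,m}\Big)_+^2-\frac{J-1}2\log\Big(1+\frac md\Big)+\frac1\tau\Big\{\frac{J(J-1)}4+\frac J{8c}\Big\}.
\]
\end{corollary}

\begin{proof}
It suffices to bound $\mathcal U_m=G_{0,m}$ by this expression. Lemma~\ref{lem:kt} gives $\sum_j\psi(N_j^{(0)})\le J/(8c\tau)$. Since $\Omega$ increases and $\log x\ge1-1/x$,
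\begin{align*}
A_{d+m}-A_d&\ge\frac{J-1}2\sum_{k=d}^{d+m-1}\frac1{k+J/2}\ge\frac{J-1}2\log\frac{d+m}{d+J/2}\\
&\ge\frac{J-1}2\log\Big(1+\frac md\Big)-\frac{J(J-1)}{4d}.
\end{align*}
Finally, $d>\tau$.
\end{proof}

\begin{remark}[Theorem 4.9 of DWZD]
That theorem is Corollary~\ref{cor:un} with $c=1/J-\sqrt{\log(J/\eta_0)/(2\tau)}>0$, where $\eta_0\in(0,1)$, and with the last term enlarged to
\[
\frac2\tau\Big\{\frac{J(J-1)}4+\frac{J^2(J+1)}{16}+\frac1{12}+\frac{5J}{24c}\Big\}.
\]
A larger growth bound can only decrease $m^*$, so both of its conclusions follow.
\end{remark}

\begin{remark}[Theorem 4.11 of DWZD]
That theorem is exactly Theorem~\ref{thm:delay} with $\gamma_{r,\ell}=36/\{\pi^4(r+1)^2\ell^2\}$, written in Gamma-function notation. To translate, note that the two sums in \eqref{eq:sums} equal $\log\{\Gamma(n+\frac12)/\Gamma(\frac12)\}$ and $\log\{\Gamma(n+\frac J2)/\Gamma(\frac J2)\}$. The limit $\Gamma(n+\frac12)e^nn^{-n}\to\sqrt{2\pi}$, used only for this translation, gives $\psi(0)=\frac12\log2$. Therefore
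\[
\psi(k)=k\log k-k-\log\Gamma(k+\tfrac12)+\tfrac12\log(2\pi),
\]
which is their $\psi$. Likewise, for $n\ge1$, we have $A_n-J\psi(0)=\frac{J-1}2\log n+\kappa_J+g_J(n)$, where their quantities are
\begin{align*}
\kappa_J&=J\log\Gamma(\tfrac12)-\log\Gamma(\tfrac J2)-\tfrac{J-1}2\log(2\pi),\\
g_J(n)&=\log\Gamma(n+\tfrac J2)-n\log n+n-\tfrac{J-1}2\log n-\tfrac12\log(2\pi).
\end{align*}
For $s<d$, the last two terms of \eqref{eq:G} thus equal
\[
-\tfrac{J-1}2\log(1+m/n)-g_J(n+m)+g_J(n)+\sum_j\psi\big(N_j^{(s)}\big),
\]
and $G_{s,m}$ is their $G_{d,m}^{(s)}$. For $d\le s<d+m$, these terms equal $-\frac{J-1}2\log\ell-\kappa_J-g_J(\ell)$, and $G_{s,m}$ is their $H_{d,r,m}$. Hence $\mathcal U_m$ is their $U_{d,m}^{\mathrm R}$.
\end{remark}

\section{Conclusion}
\label{sec:end}

The power and delay guarantees for calibrated conformal martingales follow from two short lemmas, convexity and bounded differences. The argument needs no uniform bound on an empirical process and no remainder estimate for the Gamma function. It sharpens the three power bounds and the unrestarted growth bound, and it reproduces the restart-mixture delay bound exactly.

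The scope is otherwise that of DWZD. The scores are independent and continuous, and the KT power bound is informative only when the mean rank signal exceeds $1/(2J)$. The delay bounds are conditional on the state at the calibrated crossing, and we have not revisited the less-conditional corollaries that DWZD derive from them. Since Lemma~\ref{lem:kt} retains the whole histogram, it may also be useful for changes with $\Delta=0$, which the average $p$-value does not reveal.

\end{document}
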